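# A SHORT PROOF OF DOMINANCE OVER THE MLE OF A BOUNDED NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,I_p)$ with $\|\theta\|\le m$, and let the loss be squared error. We give a short, self-contained proof of the conditions of Marchand and Perron (2001) for improving on the maximum likelihood estimator. In particular, the Bayes estimator for the uniform prior on the boundary sphere dominates when $m\le\sqrt p$. When $m\le\sqrt{p/2}$, all Bayes estimators with orthogonally invariant priors dominate if and only if the risk of the maximum likelihood estimator on the boundary is at least $m^2$; this contains their result for small $m$. Each inequality is checked on the boundary and then carried to the interior, either pointwise or by a single change of sign. No Bessel functions or series expansions are used.

*Key words and phrases.* Restricted parameter space, maximum likelihood estimator, dominance, Bayes estimators, sign changes.

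## 1. Introduction

A known bound on the size of a mean vector should help in estimating it. In the basic version of this problem, one observes $X\sim N_p(\theta,I_p)$, where $p\ge1$ and $\theta$ belongs to $\Theta(m)=\{\theta:\|\theta\|\le m\}$ for a given $m>0$, and the loss is squared error. The maximum likelihood estimator $\delta_{\rm mle}$ projects $X$ onto $\Theta(m)$, and it is inadmissible [Charras and van Eeden (1991)].

For $p=1$, explicit improvements were found by Casella and Strawderman (1981), when $m\le1$, and by Moors (1981, 1985). Marchand and Perron (2001), hereafter MP, treated all $(m,p)$. Their main result, contained in their Theorems 1–3, gives conditions for improving on $\delta_{\rm mle}$ conditionally on $\|X\|>m$, on $\|X\|\le m$ and on $\|X\|=r$. It has two notable consequences. The Bayes estimator $\delta_{\rm BU}$ for the uniform prior on the boundary dominates $\delta_{\rm mle}$ when $m\le\sqrt p$. For small $m$, so does every Bayes estimator with an orthogonally invariant prior.

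The work in MP's proof lies in its supporting results. It imports a Bessel function formula [Berry (1990), Robert (1990)], properties of Bessel ratios [Watson (1983)] and identities for noncentral chi-square densities. An appendix then studies two conditional expectations as functions of $\|\theta\|$, by means of a Poisson mixture and a separate calculation for $p=1$. Bayes estimators are handled through Langevin posteriors and a further monotonicity argument.

Later work has refined and extended these results; see Marchand and Strawderman (2004) for a review and Kortbi and Marchand (2012b) for unknown variance. Closest to the present method are Fourdrinier and Marchand (2010) and Kortbi and Marchand (2012a). They combine the identity of Stein (1981) with the sign change arguments of Karlin (1957) to study, respectively, uniform priors on spheres and truncated linear estimators. The first of these papers also enlarges the range of $m$ for which all invariant Bayes estimators dominate. We claim no priority for the threshold in Theorem 2 below, which may coincide with theirs.

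Our contribution is a shorter proof. We keep MP's conditional risk formula, and with it their argument for $\|X\|=r$. The supporting results listed above are replaced by two elementary lemmas, proved in Section 2. Section 3 proves the main result. There we apply the Stein–Karlin method to the indicator of an interval rather than to a particular estimator, so that one argument gives MP's Theorems 1 and 2 and makes their appendix unnecessary. Section 4 treats Bayes estimators. The result for small $m$ is obtained directly from the two lemmas, by comparison with the estimator $0$.

## 2. Definitions and preliminaries

Write $R=\|X\|$, $r=\|x\|$ and $\lambda=\|\theta\|$. For a Borel function $g$, let $\delta_g(x)=g(r)x/r$, and denote its risk by $\mathcal R(\theta,\delta_g)$. Thus $\delta_{\rm mle}=\delta_a$, where $a(r)=r\wedge m$. With $U$ uniform on the unit sphere of $\mathbb R^p$, put

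$$\phi(t)=\mathrm E\,e^{tU_1},\qquad \rho=\phi'/\phi,\qquad g_\lambda(r)=\frac{\partial}{\partial r}\log\phi(\lambda r)=\lambda\rho(\lambda r).$$

In polar coordinates, $R$ has density $f_\lambda(r)=c_p\,e^{-\lambda^2/2}\phi(\lambda r)\,r^{p-1}e^{-r^2/2}$. Hence

$$\frac{f_\lambda'(r)}{f_\lambda(r)}=g_\lambda(r)-r+\frac{p-1}{r}.\tag{1}$$

We write $\mathrm E_\lambda$ for expectation under $f_\lambda$. Given $R=r$, the direction $X/R$ has density $e^{r\theta'u}/\phi(\lambda r)$ relative to the law of $U$, so the conditional mean of $\theta'X/R$ is $g_\lambda(r)$. Expanding the squares gives MP's formula for the conditional gain of $\delta_g$:

$$d_\lambda(r):=\mathrm E_\theta\big[\|\delta_{\rm mle}-\theta\|^2-\|\delta_g-\theta\|^2\,\big|\,R=r\big]=(a-g)(a+g-2g_\lambda)(r).\tag{2}$$

The facts in the following lemmas are classical. We prove them so that nothing has to be imported.

**LEMMA 1.** *Let $0\le\lambda<m$. On $r>0$:*

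(a) *$0\le g_\lambda<g_m<m$, and $g_m$ is increasing;*

(b) *$\phi(\lambda r)/\phi(mr)$ is decreasing and less than $1$;*

(c) *$g_m(r)/r$ is decreasing and less than $m^2/p$.*

PROOF. Under the law tilted by $e^{tU_1}$, the variable $U_1$ has mean $\rho(t)$ and variance $\rho'(t)>0$. So $\rho$ increases from $\rho(0)=0$ and stays below $1$, which gives (a). The ratio in (b) equals $1$ at $r=0$, and its logarithmic derivative is $g_\lambda-g_m<0$.

Since $\|U\|=1$, the function $\phi(\|x\|)=\mathrm E\,e^{x'U}$ equals its own Laplacian; that is, $(t^{p-1}\phi')'=t^{p-1}\phi$. Integration yields

$$\phi'(t)=t\int_0^1s^{p-1}\phi(st)\,ds,\qquad\text{so}\qquad \frac{g_m(r)}{r}=m^2\int_0^1s^{p-1}\frac{\phi(smr)}{\phi(mr)}\,ds.\tag{3}$$

Now (c) follows from (b). □

**LEMMA 2.** *Let $\nu$ be a signed measure on $(0,\infty)$ with $\int f_m\,d|\nu|<\infty$. Suppose that, for some $r_0\in(0,\infty]$, $\nu$ is nonnegative on $(0,r_0)$ and nonpositive on $(r_0,\infty)$. If $\int f_m\,d\nu\ge0$, then $\int f_\lambda\,d\nu\ge0$ for all $\lambda\in[0,m]$.*

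PROOF. The case $r_0=\infty$ is trivial. Otherwise, let $c=f_\lambda(r_0)/f_m(r_0)$. By Lemma 1(b), $f_\lambda-cf_m$ is nonnegative to the left of $r_0$, zero at $r_0$ and nonpositive to the right. Thus $\int f_\lambda\,d\nu\ge c\int f_m\,d\nu\ge0$. □

Next, let $\pi$ be an orthogonally invariant prior on $\Theta(m)$, and let $\sigma$ be the law of $T=\|\theta\|$ under $\pi$. Then

$$\int e^{\theta'x-\|\theta\|^2/2}\,\pi(d\theta)=M(\|x\|),\qquad M(r)=\int\phi(tr)e^{-t^2/2}\,\sigma(dt).$$

The posterior mean $\delta_\pi(x)$ is the gradient of $\log M(\|x\|)$, so $\delta_\pi=\delta_{g_\pi}$ with $g_\pi=M'/M$. Differentiating under the integral shows that $g_\pi(r)$ is a weighted average of the values $g_t(r)$, $0\le t\le m$. Therefore

$$0\le g_\pi\le g_m,\qquad\text{and}\qquad\delta_{\rm BU}=\delta_{g_m}.\tag{4}$$

Finally, we need two constants, both computed on the boundary:

$$\alpha=\mathrm E_m\Big[\frac{g_m(R)}{m}\,\Big|\,R>m\Big],\qquad \beta=\mathrm E_m\Big[\frac{g_m(R)}{R}\,\Big|\,R\le m\Big].$$

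By Lemma 1, $\alpha<1$ and $\beta<m^2/p$. MP use instead

$$\bar\alpha(m)=\sup_{0<\lambda\le m}\mathrm E_\lambda[\rho(\lambda R)\mid R>m],\qquad\bar\beta(m)=\sup_{0<\lambda\le m}\mathrm E_\lambda\Big[\frac{g_\lambda(R)}{R}\,\Big|\,R\le m\Big].$$

Since $\alpha\le\bar\alpha(m)$ and $\beta\le\bar\beta(m)$, their hypotheses imply ours. They also define $m_1$ by $\bar\alpha(m_1)=1/2$. Because $\rho$ is increasing,

$$m\le m_1\quad\Longrightarrow\quad\alpha\le\mathrm E_m[\rho(mR)\mid R>m_1]\le\bar\alpha(m_1)=\tfrac12.\tag{5}$$

## 3. Dominance results

Parts (a), (b) and (c) of the following theorem contain MP's Theorems 3, 1 and 2, respectively.

**THEOREM 1.** *The following hold for all $m>0$, $p\ge1$ and $\lambda\in[0,m]$.*

(a) *If $2g_m(r)-a(r)\le g(r)\le a(r)$ at a point $r>0$, then $d_\lambda(r)\ge0$.*

(b) *If $g$ is nondecreasing and $(2\alpha-1)m\le g(r)\le m$ on $(m,\infty)$, then $\mathrm E_\lambda[d_\lambda(R)\mid R>m]\ge0$.*

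(c) *If $r(r-g(r))$ is nondecreasing and $(2\beta-1)r\le g(r)\le r$ on $(0,m]$, then $\mathrm E_\lambda[d_\lambda(R)\mid R\le m]\ge0$.*

*In each part, the conclusion is strict if both bounds on $g$ are strict.*

PROOF. Part (a) follows from (2) and $g_\lambda\le g_m$.

We prove (b) and (c) together. Let $(A,\kappa)$ be $((m,\infty),\alpha)$ or $((0,m],\beta)$. The bounds on $g$ read $(2\kappa-1)a\le g\le a$, so they force $\kappa\le1$. On $A$, the function $w=a(a-g)$ is bounded and nonnegative, and it does not decrease as $r$ moves toward $m$. Rewrite (2) as

$$d_\lambda=(a-g)\{g-(2\kappa-1)a\}+2w\Big(\kappa-\frac{g_\lambda}{a}\Big).$$

The first term is nonnegative on $A$, and positive if the bounds are strict. For the second, write $w=\int_0^\infty 1\{w>y\}\,dy$. Each nonempty set $\{r\in A:w(r)>y\}$ is an interval with $m$ as an endpoint. By Fubini's theorem, it is therefore enough to show that

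$$J_\lambda:=\int_s^t\Big(\kappa-\frac{g_\lambda}{a}\Big)f_\lambda\,dr\ge0\tag{6}$$

for every interval $(s,t)\subset A$ with $m$ as an endpoint. As $g_\lambda/a$ is bounded, we may assume that $0<s<t<\infty$.

*On the boundary.* By Lemma 1, $\kappa-g_m/a$ increases as $r$ moves toward $m$ in $A$. By the definition of $\kappa$, its mean over $A$ under $f_m$ is zero. Its mean over $(s,t)$ is thus nonnegative, and $J_m\ge0$.

*In the interior.* Use (1) to eliminate $g_\lambda$ from (6), and integrate by parts. For every $\lambda\in[0,m]$,

$$J_\lambda=\frac{f_\lambda(s)}{a(s)}+\int_s^t\psi f_\lambda\,dr-\frac{f_\lambda(t)}{a(t)},\qquad
\psi(r)=\begin{cases}\kappa-\dfrac rm+\dfrac{p-1}{mr},&r>m,\\[2ex] \kappa-1+\dfrac{p-2}{r^2},&r<m.\end{cases}$$

On $(s,t)$, the function $\psi$ is either decreasing or, when $r<m$ and $p\le2$, nonpositive. Hence $J_\lambda=\int f_\lambda\,d\nu$, where $\nu$ does not depend on $\lambda$ and consists of a positive atom at $s$, a density that can change sign only from $+$ to $-$, and a negative atom at $t$. Since $J_m\ge0$, Lemma 2 gives (6). □

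The next statement contains MP's Example 1 and, in view of (5), their Corollaries 1 and 2.

**COROLLARY 1.** (a) *For all $(m,p)$, the estimator with $g=g_m\wedge a$ has strictly smaller risk than $\delta_{\rm mle}$ throughout $\Theta(m)$. If $m\le\sqrt p$, this estimator is $\delta_{\rm BU}$.*

(b) *Let $g$ be nondecreasing with $0\le g\le a$. Then $\mathcal R(\theta,\delta_g)\le\mathcal R(\theta,\delta_{\rm mle})$ on $\Theta(m)$ under either of these conditions:*

(i) *$g(r)/r$ is nonincreasing and $g(m)/m\ge2(\alpha\vee\beta)-1$;*

(ii) *$m\le\sqrt{p/2}$ and $\alpha\le1/2$.*

PROOF. (a) Where $g_m\ge a$, we have $d_\lambda=0$. Where $g_m<a$, Theorem 1(a) gives $d_\lambda>0$. By Lemma 1, the latter set contains $(m,\infty)$, and it is all of $(0,\infty)$ if $m\le\sqrt p$.

(b) Under either condition, $g\ge g(m)\ge(2\alpha-1)m$ on $(m,\infty)$, so Theorem 1(b) applies. Now consider $(0,m]$. Under (i), $r^2(1-g(r)/r)$ is nondecreasing and $g(r)/r\ge2\beta-1$, so Theorem 1(c) applies. Under (ii), $2g_m(r)-r<0\le g(r)$ by Lemma 1(c), so Theorem 1(a) applies. □

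## 4. Bayesian estimators

### 4.1. Dominance for all invariant priors

By (5), the last assertion of the following theorem contains MP's Corollary 3, whose hypothesis is $m\le m_1\wedge\sqrt{p/2}$. The proof needs neither Theorem 1 nor any monotonicity of $g_\pi$.

**THEOREM 2.** *Let $m\le\sqrt{p/2}$. The following are equivalent:*

(i) *$\mathcal R(\theta,\delta_{\rm mle})\ge m^2$ when $\|\theta\|=m$;*

(ii) *every $\delta_g$ with $0\le g\le g_m$ dominates $\delta_{\rm mle}$;*

(iii) *$\delta_\pi$ dominates $\delta_{\rm mle}$ for every orthogonally invariant prior $\pi$ on $\Theta(m)$.*

*All three hold if $\alpha\le1/2$.*

PROOF. By (4), (ii) implies (iii). The point mass at the origin has Bayes estimator $0$, whose risk on the boundary is $m^2$, so (iii) implies (i).

Let $D=a(a-2g_m)$, which is the gain (2) of the estimator $0$ at $\lambda=m$. Condition (i) says that $\mathrm E_mD(R)\ge0$. By Lemma 1, $D$ is positive on $(0,m]$ and decreasing on $(m,\infty)$. Under (i), Lemma 2 therefore gives $\mathrm E_\lambda D(R)\ge0$ for all $\lambda\le m$. If $0\le g\le g_m$, then $g<a$ and

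$$d_\lambda\ge d_m=D+g(2g_m-g)\ge D,$$

where the first inequality is strict for $\lambda<m$. Taking expectations proves (ii).

Finally, $\mathrm E_mD(R)\ge m^2(1-2\alpha)\,\mathrm P_m(R>m)$, so (i) holds if $\alpha\le1/2$. □

### 4.2. An example and further comments

Nothing below is needed for Theorems 1 and 2. We first recover MP's remaining dominance result, their Corollary 4.

**COROLLARY 2.** *Let $\pi$ have density proportional to $\exp\{-h(\|\theta\|^2)\}$ on $\Theta(m)$, with $h$ convex. If $g_\pi(r)\le r$ for all $r>0$ and $g_\pi(m)/m\ge2(\alpha\vee\beta)-1$, then $\delta_\pi$ dominates $\delta_{\rm mle}$.*

PROOF. Given $R=r$, the posterior density of $T$ is proportional to $\phi(tr)t^{p-1}k(t)$, where $k(t)=\exp\{-h(t^2)-t^2/2\}$. By (3), $t^{p-1}\phi'(tr)=r\int_0^ts^{p-1}\phi(sr)\,ds$. Inserting this in $M'$ and changing the order of integration gives the representation found in the proof of MP's Theorem 5:

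$$\frac{g_\pi(r)}r=\mathrm E[\tau(T)\mid R=r],\qquad\tau(s)=\frac{\int_s^mtk(t)\,dt}{k(s)}=\frac12\int_0^{m^2-s^2}e^{h(s^2)-h(s^2+v)-v/2}\,dv.$$

Convexity of $h$ makes $\tau$ nonincreasing, whereas $g_t(r)$ increases in $t$. Hence $(g_\pi(r)/r)'=\operatorname{Cov}(\tau(T),g_T(r)\mid R=r)\le0$. Also $g_\pi'=(\log M)''$ is a posterior variance, so it is positive. Condition (i) of Corollary 1(b) is thus met. The improvement is strict because both bounds in Theorem 1(b) are strict. □

REMARK 1. The locations of the suprema $\bar\alpha(m)$ and $\bar\beta(m)$, which MP obtain in their appendix, come as by-products. Lemma 2, applied to the density $\{\alpha-\rho(mr)\}1\{r>m\}$, gives

$$\mathrm E_\lambda[\rho(\lambda R)\mid R>m]\le\mathrm E_\lambda[\rho(mR)\mid R>m]\le\alpha,$$

so $\bar\alpha(m)=\alpha$. If $\beta\le1$, then (6) with $(s,t)=(0,m)$ gives $\bar\beta(m)=\beta$.

REMARK 2. MP's Lemma 4(b) states that $\mathrm E_\lambda[g_\lambda(R)/R\mid R\le m]$ increases in $\lambda$ for all $(m,p)$. This fails for $p=1$ and large $m$. As $m\to\infty$, the expectation tends to $\lambda e^{-\lambda^2/2}\int_0^\lambda e^{s^2/2}\,ds$, which is about $1.28$ at $\lambda=2$ and tends to $1$ as $\lambda\to\infty$. Their dominance results are unaffected, since these involve $\bar\beta(m)$ only when it is at most $1$.

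## REFERENCES

BERRY, C. (1990). Minimax estimation of a bounded normal mean vector. *J. Multivariate Anal.* **35** 130–139.

CASELLA, G. and STRAWDERMAN, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* **9** 870–878.

CHARRAS, A. and VAN EEDEN, C. (1991). Bayes and admissibility properties of estimators in truncated parameter spaces. *Canad. J. Statist.* **19** 121–134.

FOURDRINIER, D. and MARCHAND, É. (2010). On Bayes estimators with uniform priors on spheres and their comparative performance with maximum likelihood estimators for estimating bounded multivariate normal means. *J. Multivariate Anal.* **101** 1390–1399.

KARLIN, S. (1957). Pólya type distributions, II. *Ann. Math. Statist.* **28** 281–308.

KORTBI, O. and MARCHAND, É. (2012a). Truncated linear estimation of a bounded multivariate normal mean. *J. Statist. Plann. Inference* **142** 2607–2618.

KORTBI, O. and MARCHAND, É. (2012b). Estimation of a multivariate normal mean with a bounded signal to noise ratio. arXiv:1204.6054.

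MARCHAND, É. and PERRON, F. (2001). Improving on the MLE of a bounded normal mean. *Ann. Statist.* **29** 1078–1093.

MARCHAND, É. and STRAWDERMAN, W. E. (2004). Estimation in restricted parameter spaces: a review. In *A Festschrift for Herman Rubin* (A. DasGupta, ed.). *IMS Lecture Notes Monogr. Ser.* **45** 21–44.

MOORS, J. J. A. (1981). Inadmissibility of linearly invariant estimators in truncated parameter spaces. *J. Amer. Statist. Assoc.* **76** 910–915.

MOORS, J. J. A. (1985). Estimation in truncated parameter spaces. Ph.D. thesis, Tilburg Univ.

ROBERT, C. (1990). Modified Bessel functions and their applications in probability and statistics. *Statist. Probab. Lett.* **9** 155–161.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

WATSON, G. S. (1983). *Statistics on Spheres.* Wiley, New York.
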